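# Provable concept learning from two or three labels using factorized variational autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taeb, Ruggeri, Schnuck and Yang state that their VAE-based classifier CLAP recovers $k$ ground-truth concepts from two label values, for any continuous one-to-one decoder. This statement is false: in the presence of style features, no collection of $k$ or fewer label values is enough. We show that the dependence on $k$ disappears when the concepts act on the image along orthogonal directions. This is a nonparametric condition, and factorized encoders impose it on the learned decoder in the low-noise limit. Three generic label values then identify any number of concepts, for every continuously differentiable decoder of this kind. For analytic decoders two generic label values suffice, which is optimal. The number of concepts need not be known. When orthogonality holds only approximately, the three-label error is linear in the distortion. The main tool is an eikonal equation that turns one identified function of the concepts into further ones.

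## 1 Introduction

Imagine a radiology archive in which each image $X$ carries one of three diagnoses $Y$, while dozens of anatomical features $Z_c$ respond to the diagnosis. We would like a classifier whose inputs are these features, each in its own coordinate, so that a physician can inspect them separately. The features are not annotated, and their number is unknown. Can so few labels single them out?

Theorem 1 of Taeb et al. (2022) answers yes, with two label values and any continuous one-to-one decoder. Its proof uses the claim that a continuous one-to-one map preserving Gaussianity is linear. That claim fails, and so does the theorem. The valid guarantees for general decoders use a number of label values that grows linearly with the number $k$ of concepts. We recover a constant number by using an ingredient that the analysis of Taeb et al. leaves out: VAE encoders are usually factorized, and this constrains the geometry of the decoder. Our contributions are as follows.

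1. We show that unconstrained CLAP cannot identify $k$ concepts from $k$ or fewer label values (*Sec. 3.1*).
2. We prove that with orthogonal decoders, **three** label values suffice in the $C^1$ class and **two** suffice in the analytic class, for any $k$ and with an overparameterized latent space. Factorized encoders enforce the orthogonality of the learned decoder (*Secs. 3.2 and 3.3*).
3. We extend the three-label guarantee to non-orthogonal decoders, with an error bound of optimal order in their distortion (*Sec. 3.3*).

Orthogonality of the *true* decoder is an assumption that Taeb et al. do not make. The first contribution shows that some restriction on decoders is unavoidable.

### 1.1 Related work

Table 1 summarizes the closest guarantees.

| Work | Decoders | Label values | Conclusion |
|---|---|---|---|
| Khemakhem et al. (2020); Kong et al. (2022) | smooth, one-to-one | $2k+1$ | coordinatewise recovery |
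| Hyvärinen and Morioka (2016) | smooth, one-to-one | $k+1$, one modulated statistic | recovery of the statistics |
| Buchholz et al. (2022) | conformal | none | coordinatewise recovery |
| Buchholz et al. (2022) | orthogonal | none | local identifiability only |
| Theorem 1 | orthogonal, $C^1$ | **3** | global, coordinatewise affine |
| Theorem 1 | orthogonal, analytic | **2** | global, coordinatewise affine |

*Table 1: Identifiability guarantees for $k$ concepts.*

**Many labels.** Besides the first two rows, Buchholz et al. (2023) use one intervention per Gaussian latent variable. Smith (2026) identifies Gaussian factors through their variance responses, using conditions whose means span the latent space. Li et al. (2025) reduce the number of domains when the mixing is sparse.

**Restricted decoders.** Orthogonality of the Jacobian columns is the principle of independent mechanism analysis (Gresele et al., 2021). Rolínek et al. (2019) and Reizinger et al. (2022) showed that factorized Gaussian encoders promote it, and our Proposition 2 adapts their observation. We know of no earlier global identifiability theorem for orthogonal decoders from a bounded number of labels. Labels can be dispensed with in other classes, such as piecewise affine decoders (Kivva et al., 2022) and near-isometries (Buchholz and Schölkopf, 2024). Those results do not cover the class studied here.

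**Other works.** Montagna (2025) and Montagna and Locatello (2026) use three environments when the mixing comes from an acyclic structural causal model. Our two-label proof starts, like Montagna's, by comparing Hessians of a log-likelihood ratio at one point. It continues with a non-resonance argument in the style of Poincaré. Our three-label proof borrows the Agmon distance to a critical point from semiclassical analysis (Helffer and Sjöstrand, 1985).

## 2 Modeling concepts that act along orthogonal directions

We use the model of Taeb et al. The label $Y$ takes $L=m+1$ values $0,\dots,m$, each with positive probability. The latent vector $Z=(Z_c,Z_s)\in\mathbb R^n$ has $k$ core features (the concepts) and $k_s=n-k$ style features, and
$$
X=f^\star(Z)+\sigma\xi,\qquad Z_c\mid Y=y\sim\mathcal N\big(\mu_y,\operatorname{diag}(v_{y,1},\dots,v_{y,k})\big).
$$
The style $Z_s$ is a nondegenerate Gaussian vector independent of $(Y,Z_c)$, and $\xi$ is independent standard Gaussian noise. Unless stated otherwise, $\sigma=0$. The log-likelihood ratios of the labels $1,\dots,m$ against label $0$ form the vector
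$$
\ell=\sum_{i=1}^k\big(a_iz_i^2+b_iz_i\big)+\text{const}\in\mathbb R^m, \tag{1}
$$
where
$$
(a_i)_y=\frac1{2v_{0,i}}-\frac1{2v_{y,i}},\qquad (b_i)_y=\frac{\mu_{y,i}}{v_{y,i}}-\frac{\mu_{0,i}}{v_{0,i}}.
$$

A *learned model* has the same form, with any numbers of core and style features. We mark its quantities with hats, and we discard latent coordinates on which its decoder does not depend. It is an *exact fit* if it reproduces the noiseless law of $X\mid Y=y$ for every $y$. A learned core feature is *active* if its law depends on the label.

A decoder $f$ is *regular* if it is $C^1$, one-to-one and proper, and its Jacobian $J$ has full column rank everywhere. It is *orthogonal* if, at every point, each core column of $J$ is orthogonal to all the other columns. Style columns need not be orthogonal to each other.

More generally, put $G=J^\top J$. Let $G^0$ be obtained from $G$ by keeping only the style block and the diagonal core entries. The *distortion* of $f$ is the smallest $K\in[1,\infty]$ such that
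$$
K^{-1}G^0\preceq G\preceq KG^0\quad\text{everywhere}.
$$
Orthogonal decoders are those with $K=1$.

This class is nonparametric. Given any smooth functions $g_1,\dots,g_n\ge2$ on $\mathbb R^n$, let $f_1$ be an isometric embedding of the metric $\operatorname{diag}(g_i-1)$ (Nash, 1956). Then $z\mapsto(z,f_1(z))$ is regular and has $G=\operatorname{diag}(g_i)$. The strength with which one concept affects the image may therefore depend freely on all latent variables.

## 3 CLAP with few labels: predictions using ground-truth concepts

Up to a sparsity penalty, CLAP maximizes the expectation of $\mathcal L_p+\mathcal L_{cl}$, two evidence lower bounds with a common decoder:
$$
\mathcal L_p=\mathbb E_{q^p}\log\frac{p_f(X|Z)\,p_\psi(Y|Z_c)\,p_{\theta^p}(Z)}{q^p(Z|X)},\qquad
\mathcal L_{cl}=\mathbb E_{q^{cl}}\log\frac{p_f(X|Z)\,p_{\theta}(Z|Y)}{q^{cl}(Z|X,Y)}.
$$
Here $p_\psi$ is a classifier and $p_{\theta^p}$ is a Gaussian mixture. In the noiseless, infinite-data setting of Taeb et al., the maximizers are exact fits whose two encoders invert the decoder. The question is what an exact fit determines.

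### 3.1 Unconstrained CLAP and its shortcomings

**Proposition 1 (at most $k$ label values do not suffice).** *Let $k_s\ge1$ and $L\le k$. For any class distributions there is a smooth compactly supported flow $h_\tau$ on $\mathbb R^n$ that preserves the law of $Z\mid Y=y$ for every $y$, and such that the core part of $h_\tau(Z)$ is not an affine function of $Z_c$ for small $\tau\ne0$.*

The decoder $f^\star\circ h_\tau^{-1}$, with the true priors and classifier, has the same objective value and penalty as the true model. Its encoders return $h_\tau(Z)$. Taking $L=k=2$ contradicts Theorem 1 of Taeb et al. Measure-preserving flows are a standard source of such examples (Buchholz et al., 2022).

### 3.2 Factorized encoders to overcome the shortcomings

Call an encoder *factorized* if, given its input, the individual core features and the style block are mutually independent. Diagonal Gaussian encoders are an example. For $\sigma>0$, let $p_f(\cdot|z)=\mathcal N(f(z),\sigma^2I)$ and define the *deficit*
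$$
D_\sigma=\mathbb E\big[\log p^\star_\sigma(X,Y)+\log p^\star_\sigma(X|Y)-\mathcal L_p-\mathcal L_{cl}\big]\ge0,
$$
where $p^\star_\sigma$ is the density of the data. Maximizing the objective is the same as minimizing the deficit.

**Proposition 2 (factorized encoders enforce orthogonality).** *Let $f^\star$ be regular.*

1. *Fix a learned model with a regular decoder $\hat f$ and a continuous positive classifier. Suppose that factorized encoders give $D_\sigma\to0$ along some sequence $\sigma\to0$. Then the model is an exact fit and $\hat f$ is orthogonal. Moreover, samples from both encoders converge in probability to $\hat f^{-1}(f^\star(Z))$.*
2. *If $f^\star$ is orthogonal and bi-Lipschitz, then the true model, with its Bayes classifier and suitable factorized Gaussian encoders, has $D_\sigma\to0$ as $\sigma\to0$.*

### 3.3 Theoretical guarantees

We need one of two heterogeneity conditions.

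**Assumption 1A (three labels).** *The vectors $a_1,\dots,a_k$ are nonzero, and none is a positive multiple of another.*

**Assumption 1B (two labels).** *The true and learned decoders are real analytic. For some label $y\neq0$ and some critical point $z^0$ of $\ell_y$, the numbers*
$$
\lambda_i=(a_i)_y\,/\,\|\partial_if^\star(z^0)\|^2,\qquad i=1,\dots,k,
$$
*are linearly independent over $\mathbb Q$.*

Assumption 1A does not involve the decoder. It holds for almost every choice of variances as soon as $L\ge3$.

For each fixed regular decoder, the independence condition in Assumption 1B holds for almost every choice of class distributions as soon as $L\ge2$. To see this, fix the law of class $0$ and a style value, and parameterize class $y$ by the coefficients $(a_i)_y$ and the core part of $z^0$. For each $z^0$, the exceptional coefficients lie in countably many hyperplanes.

**Theorem 1 (two or three labels identify all concepts).** *Let $f^\star$ be regular and orthogonal. Consider any exact fit with a regular orthogonal decoder, with any numbers of core and style features, and put $\hat Z=\hat f^{-1}(X)$. Under Assumption 1A or Assumption 1B, exactly $k$ learned core features are active. The vector $\hat Z_A$ of these features is*

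1. *optimally predictive: $Y\mid\hat Z_A$ has the same law as $Y\mid X$;*
2. *aligned with the ground truth: $\hat Z_A$ equals $Z_c$ up to a permutation and an invertible affine map of each coordinate.*

*If we assume only that every $a_i$ is nonzero, there are still exactly $k$ active features. Each concept whose $a_i$ is not a positive multiple of another $a_l$ is then recovered as in 2.*

Two label values are the minimum. With one label value, a standard Gaussian prior and $f^\star$ the identity, every rotation gives an orthogonal exact fit.

Combining Theorem 1 with Proposition 2 gives a guarantee in which no orthogonality constraint is placed on the learner.

**Corollary 1 (CLAP with factorized encoders).** *Let $f^\star$ be regular, orthogonal and bi-Lipschitz, and let the architecture contain the true model with its Bayes classifier. Then the deficit can be driven to zero as $\sigma\to0$. Consider any fixed model that achieves this with factorized encoders, a regular decoder and a continuous positive classifier. Under Assumption 1A or 1B, its prediction encoder converges to features satisfying the conclusions of Theorem 1.*

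The next result removes exact orthogonality. In it, all true and learned core features are standardized to be $\mathcal N(0,1)$ under label $0$. This does not change the distortions.

**Theorem 2 (non-orthogonal decoders).** *Suppose that $a_i,a_l$ are linearly independent for all $i\ne l$, and that $a_i,b_i$ are linearly independent for all $i$. Let $f^\star$ and the decoder of an exact fit be regular, with distortions at most $K<\infty$. Then exactly $k$ learned core features are active. After reordering them and changing signs,*
$$
\|\hat Z_A-Z_c\|\le C\,(K^2-1)\,\big(1+\|Z_c\|^2\big)\quad\text{almost surely},
$$
*where $C$ depends only on the class distributions of $Z_c$.*

These hypotheses on $a_i,b_i$ hold for almost all parameters when $L\ge3$. The order $K-1$ cannot be improved when $L\le k$ and $k_s\ge1$. Indeed, for an orthogonal $f^\star$, the fits in Proposition 1 have distortion $1+O(\tau)$ and error of order $\tau$.

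**Why so few labels suffice.** A combination of log-likelihood ratios has the form $Q=\sum_i\gamma_i(z_i-c_i)^2$, up to a constant. In orthogonal coordinates, the function $U=\sum_i|\gamma_i|(z_i-c_i)^2$ satisfies $\|\nabla U\|=\|\nabla Q\|$ on the data manifold. This equation does not refer to the coordinates, and it determines $U$. With three labels we have a plane of functions $Q$. As we move around this plane, the coefficients $\gamma_i$ generically change sign one at a time, and each sign change exposes one concept.

## 4 Future Outlook

We do not know whether two labels with distinct variance ratios suffice for all $C^1$ orthogonal decoders. Our results concern the infinite-data limit, and Proposition 2 keeps the model fixed while the noise vanishes. Finite-sample versions would need control of the gradients of the estimated likelihood ratios. Finally, the three-label argument depends mostly on the shape of those ratios, so it may extend beyond Gaussian priors.

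# Supplementary Material

## A Proof of theoretical results

### A.1 Formal setup

Consider an exact fit in which both decoders are regular. The image of each decoder is closed and is the support of the law of $X$. The two images are therefore the same embedded $C^1$ manifold $M$. We regard $z=(f^\star)^{-1}$ and $\hat z=\hat f^{-1}$ as two global charts on $M$.

Give $M$ the Riemannian metric induced by the ambient space. Its matrices in the two charts are $G$ and $\hat G$. For an orthogonal decoder, $G^{-1}$ has the same block form as $G$. Hence the gradient $\nabla z_i$ of a core coordinate is orthogonal to the gradients of all other coordinates, and $\|\nabla z_i\|^2=1/G_{ii}$.

The likelihood ratios of the laws of $X\mid Y=y$ do not depend on the chart. By (1),
$$
\ell=\sum_i\big(a_iz_i^2+b_iz_i\big)+\text{const}=\sum_j\big(\hat a_j\hat z_j^2+\hat b_j\hat z_j\big)+\text{const} \tag{2}
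$$
almost everywhere on $M$, and so everywhere by continuity. All sums run over core coordinates.

A learned feature $j$ is active exactly when $(\hat a_j,\hat b_j)\ne0$. Since $\mathbb P(Y=y\mid X)\propto\mathbb P(Y=y)e^{\ell_y}$, with $\ell_0=0$, the posterior of $Y$ is a function of the active features. This proves the prediction claim of Theorem 1.

### A.2 Proof of Proposition 1

Let $r\le L-1<k$ be the maximal rank of $D\ell$ on $\mathbb R^n$. Near a point where it is attained, $r$ components of $\ell$ have independent differentials and determine the others, by the constant rank theorem. Complete them to a local chart using $k-r\geq1$ core coordinates and all the style coordinates.

Let $u$ be one of these core coordinates and $w$ a style coordinate. Let $\rho$ be the density of $Z\mid Y=0$ in the chart, and let $\chi\neq0$ be a smooth function with compact support in the chart. Put
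$$
V=\rho^{-1}\big((\partial_w\chi)\,\partial_u-(\partial_u\chi)\,\partial_w\big).
$$
Then $\operatorname{div}(\rho V)=0$ and $V\ell=0$. The flow $h_\tau$ of $V$ thus preserves the law of class $0$ and all the likelihood ratios, so it preserves every class law.

The flow is the identity outside a compact set. If its core part were affine, that part would equal $z_c$ everywhere. But the flow changes $u$ by an amount of order $\tau$ at any point where $\partial_w\chi\ne0$. ∎

### A.3 Proof of Theorem 1: three labels

The argument rests on two lemmas, which we state now and prove afterwards.

**Lemma 1 (removing signs).** *Let both decoders have distortion at most $K$. Suppose that*
$$
Q=\sum_i\gamma_i(z_i-c_i)^2\quad\text{and}\quad\hat Q=\sum_j\hat\gamma_j(\hat z_j-\hat c_j)^2
$$
*differ by a constant on $M$; zero coefficients are allowed. Then*
$$
U=\sum_i|\gamma_i|(z_i-c_i)^2\quad\text{and}\quad\hat U=\sum_j|\hat\gamma_j|(\hat z_j-\hat c_j)^2
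$$
*satisfy $K^{-2}U\le\hat U\le K^2U$. In particular, $\hat U=U$ if $K=1$.*

**Lemma 2.** *If $(\hat z_j-\hat c)^2=\kappa^2(z_i-c)^2$ on $M$ with $\kappa>0$, then $\hat z_j-\hat c=\pm\kappa(z_i-c)$ with a single sign.*

**Proof of Theorem 1 when all $a_i\ne0$.** This case includes Assumption 1A.

*Step 1: completing squares.* Consider the hyperplanes $a_i^\perp$, and $\hat a_j^\perp$ for $\hat a_j\neq0$, in $\mathbb R^m$. Call the connected components of the complement of their union *chambers*. For $t$ in a chamber, put
$$
c_i(t)=-\frac{t\cdot b_i}{2\,t\cdot a_i},\qquad R_i(t)=(t\cdot a_i)\,\big(z_i-c_i(t)\big)^2 .
$$
Then $t\cdot\ell=\sum_iR_i(t)+\text{const}$, so $t\cdot\ell$ has a critical point on $M$.

If $\hat a_j=0$, the derivative of $t\cdot\ell$ in $\hat z_j$ is the constant $t\cdot\hat b_j$, which must therefore vanish. This holds on an open set of $t$, so $\hat b_j=0$. Thus the active features are those with $\hat a_j\ne0$. Define $\hat R_j(t)$ for them in the same way. By (2) and Lemma 1,
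$$
\sum_i|R_i(t)|=\sum_j|\hat R_j(t)|\quad\text{on }M. \tag{3}
$$

*Step 2: crossing a wall.* On a given chamber, the signs $s_i$ of $t\cdot a_i$ and $\hat s_j$ of $t\cdot\hat a_j$ are constant, and (3) reads
$$
\sum_is_iR_i(t)=\sum_j\hat s_j\hat R_j(t).
$$
At a fixed point of $M$, both sides are rational functions of $t$. The identity with these fixed signs therefore holds for $t$ in every chamber.

Let $H$ be one of the hyperplanes, and let $I=\{i:a_i\perp H\}$ and $\hat I=\{j\text{ active}:\hat a_j\perp H\}$. Perturbing a point of $H$ that lies on no other hyperplane gives two chambers separated only by $H$. Their signs differ exactly on $I$ and $\hat I$. Subtract their two identities and evaluate at some $t$ in the first chamber. This gives
$$
\sum_{i\in I}|R_i(t)|=\sum_{j\in\hat I}|\hat R_j(t)|=:U_H. \tag{4}
$$

*Step 3: separating opposite rays.* Keep this $t$. Up to constants, the function $t\cdot\ell-U_H$ is a sum of weighted squares in both charts. Applying Lemma 1 to it yields
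$$
\sum_{i\notin I}|R_i|+2\sum_{i\in I,\,s_i<0}|R_i|=\sum_{j\notin\hat I}|\hat R_j|+2\sum_{j\in\hat I,\,\hat s_j<0}|\hat R_j|.
$$
The sums outside $I$ and $\hat I$ agree, by (3) and (4). Hence the parts of (4) with negative signs agree, and then so do the parts with positive signs. These two parts correspond to the two open rays perpendicular to $H$. For each such ray $\mathcal R$ we obtain
$$
\sum_{i:\,a_i\in\mathcal R}|R_i(t)|=\sum_{j:\,\hat a_j\in\mathcal R}|\hat R_j(t)|. \tag{5}
$$

*Step 4: counting.* The zero set of each side of (5) is a nonempty submanifold whose codimension is the number of terms on that side. The two sides therefore have equally many terms. Summing over all rays shows that exactly $k$ features are active.

If $a_i$ is alone on its ray, each side of (5) has one term. Lemma 2 then shows that the corresponding $\hat z_j$ is an invertible affine function of $z_i$. ∎

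**Proof of Lemma 1.** Let $\|\cdot\|_0$ and $\|\cdot\|_1$ be the norms on covectors given by $(G^0)^{-1}$ in the chart $z$ and by $(\hat G^0)^{-1}$ in the chart $\hat z$. Each is within a factor $\sqrt K$ of the norm given by the metric of $M$. They are therefore within a factor $K$ of each other.

The core differentials $dz_i$ are mutually orthogonal for $\|\cdot\|_0$. Changing the signs of their coefficients preserves that norm, so $\|dU\|_0=\|dQ\|_0$. Likewise $\|d\hat U\|_1=\|d\hat Q\|_1$. Since $dQ=d\hat Q$,
$$
\|d\hat U\|_0\le K\|d\hat U\|_1=K\|dQ\|_1\le K^2\|dQ\|_0=K^2\|dU\|_0. \tag{6}
$$

Fix $x\in M$. Follow the descent curve of $U$ for the metric $G^0$, starting at $x$:
$$
\dot z_i=-\frac{2|\gamma_i|\,(z_i-c_i)}{G_{ii}(z)}\quad(i\le k),\qquad\dot z_s=0.
$$
The right-hand side is continuous, so a solution exists by Peano's theorem. Uniqueness is not needed. Each $|z_i-c_i|$ is nonincreasing, so the solution stays in a compact set and extends to all positive times.

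On that compact set the $G_{ii}$ are bounded. Hence $z_i\to c_i$ whenever $\gamma_i\ne0$, while the other coordinates stay fixed. The curve thus converges to a point $x_\infty$ with $U(x_\infty)=0$ and $dQ(x_\infty)=0$. There $d\hat Q=0$ as well. This means that $\hat\gamma_j(\hat z_j-\hat c_j)=0$ for all $j$, so $\hat U(x_\infty)=0$.

Along the curve, $\dot U=-\|dU\|_0^2$. By Cauchy–Schwarz and (6),
$$
\big|\dot{\hat U}\big|\le\|d\hat U\|_0\,\|dU\|_0\le-K^2\dot U.
$$
Integrating gives $\hat U(x)\le K^2U(x)$. Exchanging the two charts gives the other inequality. ∎

**Proof of Lemma 2.** The ratio $(\hat z_j-\hat c)/(z_i-c)$ is continuous with values $\pm\kappa$. It is therefore constant on each of the connected sets $\{z_i>c\}$ and $\{z_i<c\}$. If the two constants differed, $\hat z_j-\hat c$ would never change sign. This is impossible because $\hat z_j$ maps $M$ onto $\mathbb R$. ∎

### A.4 Proof of Theorem 1: two labels

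Under Assumption 1B, $M$, its metric and both charts are analytic. Put $Q=\ell_y$, $\alpha_i=(a_i)_y$ and $x_0=f^\star(z^0)$. Rational independence implies that the $\lambda_i=\alpha_i\|\nabla z_i(x_0)\|^2$ are nonzero and distinct.

Since $x_0$ is a critical point of $Q$, we can complete squares in both charts as in Step 1 above:
$$
Q=\sum_iF_i+\text{const}=\sum_{j:\,\hat\alpha_j\ne0}\hat F_j+\text{const},
$$
where
$$
F_i=\alpha_i(z_i-c_i)^2,\qquad\hat F_j=\hat\alpha_j(\hat z_j-\hat c_j)^2.
$$
Every $F_i$ and every $\hat F_j$ vanishes on the critical set of $Q$, which is $\{z_c=c\}$.

*Step 1: matching Hessians.* The Hessian of $Q$ at $x_0$ does not depend on the chart. As a self-adjoint operator it equals $\sum_i2\lambda_iP_i$, where $P_i$ is the orthogonal projection onto the span of $\nabla z_i(x_0)$. The $i$th term is the Hessian of $F_i$.

The learned chart gives a second decomposition of this operator into mutually orthogonal terms of rank one. The nonzero eigenvalues are simple, so the two decompositions coincide. There are thus exactly $k$ functions $\hat F_j$, and after relabeling, $\hat F_i$ and $F_i$ have the same Hessian at $x_0$.

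*Step 2: a first integral.* Fix $i$. By orthogonality, $\nabla F_i\perp\nabla(Q-F_i)$, that is,
$$
\|\nabla F_i\|^2=\langle\nabla F_i,\nabla Q\rangle .
$$
The same equation holds for $\hat F_i$. Subtracting the two shows that $\varphi=\hat F_i-F_i$ satisfies
$$
V\varphi=0,\qquad\text{where }V=\nabla(F_i+\hat F_i-Q).
$$
In the coordinates $w=z-z^0$, Step 1 and the block form of $G(z^0)^{-1}$ give $V=V_0+O(\|w\|^2)$, with
$$
V_0=2\lambda_iw_i\partial_i-2\sum_{l\le k,\;l\ne i}\lambda_lw_l\partial_l.
$$

*Step 3: non-resonance.* Suppose that the Taylor series of $\varphi$ at $x_0$ is nonzero, and let $P$ be its homogeneous part of lowest degree. Then $V_0P=0$. The operator $V_0$ multiplies a monomial $w^\nu$ by
$$
2\Big(\nu_i\lambda_i-\sum_{l\le k,\;l\ne i}\nu_l\lambda_l\Big).
$$
By rational independence, this factor vanishes only if $\nu_1=\dots=\nu_k=0$. Hence $P$ involves only style variables. But $\varphi$ vanishes on $\{w_c=0\}$, so its Taylor series contains no monomial in the style variables alone. This is a contradiction.

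The Taylor series of $\varphi$ is therefore zero. By analyticity, $\hat F_i=F_i$ on the connected manifold $M$. Lemma 2 shows that $\hat z_i$ is an invertible affine function of $z_i$, for each $i\le k$.

Finally, the whole vector $\ell$ is a function of $z_c$, and hence of $\hat z_1,\dots,\hat z_k$. By (2), no other learned feature is active. ∎

### A.5 Proof of Theorem 2

We first match the parameters of the two priors, using a lemma proved below.

**Lemma 3.** *Standardize the core features under label $0$, and suppose that the $a_i$ are nonzero and distinct. Then every exact fit has exactly $k$ active features. After reordering them and changing signs, $(\hat a_i,\hat b_i)=(a_i,b_i)$ for all $i\le k$.*

**Proof of Theorem 2.** After this matching, both charts have the same chambers and the same centers $c_i(t)$. Define
$$
\Delta_i=a_i(\hat z_i^2-z_i^2)+b_i(\hat z_i-z_i)\in\mathbb R^m .
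$$
Then $\hat R_i(t)-R_i(t)=t\cdot\Delta_i$. For $t$ in a chamber with signs $s_i$, Lemma 1 applied to $t\cdot\ell$ gives
$$
\Big|\,t\cdot\sum_is_i\Delta_i\Big|\le(K^2-1)\sum_i|R_i(t)|.
$$
Each chamber is open, so it contains a basis of $\mathbb R^m$. Fix one such basis per chamber, depending only on the true parameters. For these finitely many $t$, we have $\sum_i|R_i(t)|\le C(1+\|z_c\|^2)$. Hence, for the sign vector of every chamber,
$$
\Big\|\sum_is_i\Delta_i\Big\|\le C(K^2-1)(1+\|z_c\|^2).
$$
The hyperplanes $a_i^\perp$ are distinct. For each $i$, there are therefore two chambers whose sign vectors differ only in position $i$. Subtracting the two sums bounds $\|\Delta_i\|$ by the same quantity.

Since $a_i$ and $b_i$ are linearly independent, $|\hat z_i-z_i|\le C\|\Delta_i\|$. This proves the theorem. ∎

**Proof of Lemma 3.** Fix $t$, and put $\alpha_i=t\cdot a_i$ and $\beta_i=t\cdot b_i$. For small real $s$, Gaussian integration gives
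$$
\frac{d}{ds}\log\mathbb E\big[e^{s\,t\cdot\ell}\mid Y=0\big]=\text{const}+\sum_i\Big[\frac{\alpha_i}{1-2s\alpha_i}+\frac{d}{ds}\,\frac{s^2\beta_i^2}{2(1-2s\alpha_i)}\Big].
$$
The learned parameters give the same rational function of $s$. We read off three quantities from it.

- For $\alpha\ne0$, the residue at $s=1/(2\alpha)$ is $-\tfrac12\#\{i:\alpha_i=\alpha\}$.
- The coefficient of the double pole at that point determines $\sum_{i:\alpha_i=\alpha}\beta_i^2$.
- The coefficient of $s$ at infinity is $\sum_{i:\alpha_i=0}\beta_i^2$.

For almost every $t$, the $\alpha_i$ are nonzero and distinct, and $t\cdot\hat a_j\neq0$ whenever $\hat a_j\ne0$. It follows that exactly $k$ of the $\hat a_j$ are nonzero, and that $t\cdot\hat b_j=0$ for the other indices. For each such $t$, some matching and some signs give $t\cdot\hat a_i=t\cdot a_i$ and $t\cdot\hat b_i=\pm\,t\cdot b_i$.

There are finitely many matchings and signs. One choice therefore works on a set of $t$ of positive measure, and such a set spans $\mathbb R^m$. ∎

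### A.6 Analysis in the noisy setting

The proof of Proposition 2 uses the following form of Laplace's method.

**Lemma 4.** *Let $f$ be regular, and let $p$ be a continuous, positive, bounded and integrable function on $\mathbb R^n$. Fix $z^0$ and $\xi$. Put $J=J(z^0)$ and $x=f(z^0)+\sigma\xi$. Under the density proportional to $p(z)e^{-\|x-f(z)\|^2/2\sigma^2}$, the law of $(z-z^0)/\sigma$ converges in total variation, as $\sigma\to0$, to $\mathcal N\big((J^\top J)^{-1}J^\top\xi,\,(J^\top J)^{-1}\big)$.*

**Proof of Proposition 2, part 1.** The share of the deficit that comes from $\mathcal L_{cl}$ is
$$
\mathbb E\,\mathrm{KL}\big(p^\star_\sigma(\cdot|Y)\,\big\|\,\hat p_\sigma(\cdot|Y)\big)+\mathbb E\,\mathrm{KL}\big(q^{cl}(\cdot|X,Y)\,\big\|\,\hat p_\sigma(\cdot|X,Y)\big).
$$
The share from $\mathcal L_p$ has an analogous decomposition. All these terms are nonnegative, so each tends to zero. Marginalizing out unused latent coordinates can only decrease them, and it preserves factorization.

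As $\sigma\to0$, the true and learned laws of $X\mid Y=y$ converge weakly to their noiseless versions. By Pinsker's inequality and the first term, the two limits agree. The model is therefore an exact fit. We can write
$$
X=\hat f(\hat Z)+\sigma\xi,\qquad\hat Z=\hat f^{-1}(f^\star(Z)),
$$
where $\hat Z$ has full support and does not depend on $\sigma$.

Along a subsequence, the divergence inside the second expectation tends to zero almost surely. By Lemma 4, the encoder distributions, centered at $\hat Z$ and divided by $\sigma$, then converge in total variation to a Gaussian with covariance $\hat G(\hat Z)^{-1}$.

A total variation limit of factorized laws is factorized. Thus $\hat G^{-1}$, and with it $\hat G$, has the required block form almost everywhere. By continuity it has that form everywhere.

Finally, Lemma 4 shows that the posteriors of both branches concentrate at $\hat Z$. By Pinsker's inequality, so do the two encoders. ∎

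**Proof of Proposition 2, part 2.** Write $f=f^\star$. Let $\zeta(x)$ be a measurable choice of minimizer of $\|x-f(z)\|$. For both branches use the encoder
$$
q(\cdot|x)=\mathcal N\big(\zeta(x),\,\sigma^2G(\zeta(x))^{-1}\big),
$$
which is factorized because $f$ is orthogonal. With the true priors and the Bayes classifier, each branch has deficit $\mathbb E\,\mathrm{KL}(q(\cdot|X)\,\|\,p^\star_\sigma(\cdot|X,Y))$.

We bound this divergence by its sum with the reverse divergence. In the sum, the normalizing constants cancel. Write $\zeta=\zeta(X)$ and $Z'=\zeta+\sigma G(\zeta)^{-1/2}\xi'$, where $\xi'$ is an independent standard Gaussian vector in $\mathbb R^n$. The sum is the expectation of
$$
\frac12\Big(\frac{\|X-f(Z')\|^2}{\sigma^2}-\|\xi\|^2\Big)+\log\frac{p(Z|Y)}{p(Z'|Y)}+\frac12\Big(\frac{\|J(\zeta)(Z-\zeta)\|^2}{\sigma^2}-\|\xi'\|^2\Big). \tag{7}
$$

Since $\|f(\zeta)-f(Z)\|\le2\sigma\|\xi\|$ and $f$ is bi-Lipschitz, $\|\zeta-Z\|\le C\sigma\|\xi\|$. For $\sigma\le1$, the expression (7) is thus dominated by $C(1+\|Z\|^2+\|\xi\|^2+\|\xi'\|^2)$.

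The bounded vector $(\zeta-Z)/\sigma$ minimizes $w\mapsto\|\xi-(f(Z+\sigma w)-f(Z))/\sigma\|$. This function converges locally uniformly to $\|\xi-J(Z)w\|$, whose minimizer is unique. Hence $J(\zeta)(\zeta-Z)/\sigma\to\Pi\xi$, where $\Pi$ is the orthogonal projection onto the range of $J(Z)$. It follows that
$$
\|X-f(Z')\|^2/\sigma^2\to\|\xi\|^2-\|\Pi\xi\|^2+\|\xi'\|^2.
$$
The first and last terms of (7) cancel in the limit, and the middle term tends to zero. Dominated convergence completes the proof. ∎

**Proof of Lemma 4.** In the variable $w=(z-z^0)/\sigma$, the unnormalized density is
$$
p(z^0+\sigma w)\exp\Big(-\tfrac12\big\|\xi-\big(f(z^0+\sigma w)-f(z^0)\big)/\sigma\big\|^2\Big).
$$
It converges pointwise to $p(z^0)e^{-\|\xi-Jw\|^2/2}$.

On a small ball around $z^0$ we have $\|f(z)-f(z^0)\|\ge c\|z-z^0\|$, which gives an integrable dominating function there. Outside that ball, $\|f(z)-f(z^0)\|\ge c'>0$ because $f$ is an embedding. The mass of that region is $O\big(\sigma^{-n}e^{-(c'/\sigma-\|\xi\|)^2/2}\big)$, which tends to zero.

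The unnormalized densities therefore converge in $L^1$, and normalizing proves the lemma. ∎

Corollary 1 follows from Proposition 2 and Theorem 1.

## B Comparisons with Taeb et al. (2022)

Theorem 1 has the same conclusions as their Theorem 1: optimal prediction, the correct number of predictive features, and alignment with the concepts. We also list a translation among the ambiguities, which is unavoidable when the prior means are learned.

Assumption 1B keeps their two label values and their requirement that every variance changes. It replaces their condition of distinct variance ratios by non-resonance. Assumption 1A uses a third label value and needs neither analyticity nor a genericity condition on the decoder.

The step that fails in their argument is relation (b) in the proof of their Lemma 1, where the map between the two latent spaces is declared linear. Our Lemma 1 and the first-integral argument of Sec. A.4 take the place of that step.
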